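# Thompson Sampling When Good News Travels Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it matters to Thompson Sampling which outcomes are reported first, successes or failures. In a Bernoulli bandit with $K$ arms, it can matter by a factor of nearly $\sqrt K$. If successes are reported at once and failures after $d$ rounds, the algorithm can have linear regret for $K^{1/2-\varepsilon}d$ rounds, with reward means that depend only on $\varepsilon$. The exponent is optimal: for all delays bounded by $d$, even ones chosen by an adversary who sees the rewards, the regret at fixed gaps is $\widetilde O(K+\sqrt K d)$. If successes are the late outcomes, the cost of the delay is only $O(d\log T)$.

## 1 Introduction

In many applications of the stochastic multi-armed bandit, the time needed to learn an outcome depends on the outcome. A click on an advertisement is recorded in seconds, while its absence is recorded only when a waiting period expires. Clinical trials often have the opposite pattern: a relapse is seen when it occurs, and a success only at the end of follow-up.

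Wu and Wager (2022) studied Thompson Sampling when it simply updates on whichever reports have arrived. For delays independent of rewards, they proved regret bounds in terms of delay quantiles. They left open whether the cost of delay must grow faster in $K$ for Thompson Sampling than for elimination methods. They also reported large regret in some simulations with reward-dependent delays.

This paper asks whether the *direction* of that dependence matters. The two directions look symmetric, since each hides at most $d$ outcomes at a time, under the same rule for every arm. They interact with the algorithm in opposite ways, however. When failures come first, pulling an arm makes it look worse for a while, and the algorithm moves on. When successes come first, pulling an arm makes it look better, and it can crowd out all the others.

Our main result is that the worst-case cost of reward-dependent delay for Thompson Sampling grows with exponent exactly $1/2$ in $K$. The simplest good-news-first rule already attains this exponent. Reversing the order of the reports on the same instance lowers the regret to $O(d\log K)$. An existing elimination method achieves $O(d\log K)$ in both directions, so we also obtain a polynomial separation between the two algorithms.

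### 1.1 Related Work

Most guarantees for delayed bandits assume that delays carry no information about rewards. Joulani et al. (2013) obtain an additive cost of order $Kd$. Lancewicki et al. (2021) show that UCB can pay $\Omega(Kd)$ under a constant delay, while successive elimination pays $O(d)$. Schlisselberg et al. (2025b) remove the factor $K$ for obliviously chosen delay sequences.

For i.i.d. reward-dependent delays bounded by $d$, the optimistic-pessimistic successive elimination (OPSE) algorithm of Lancewicki et al. (2021, Theorem 5) has regret $O(\sum_{i\ne1}\log T/\Delta_i+d\log K)$. Han (2026) gives an algorithm that needs no reports from the optimal arm. Both methods correct for missing outcomes. Schlisselberg et al. (2025a) find an asymmetry when the payoff is the delay itself, but it points the other way: their problem is easier when good outcomes come early. We know of no earlier result that determines the dependence on $K$ for Thompson Sampling under reward-dependent delays.

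Our proofs use several known ideas. We compare other pulls with pulls of the optimal arm through posterior odds, as in Agrawal and Goyal (2013). The quantile counting follows Lancewicki et al. (2021) and Wu and Wager (2022). Until a failure is reported, Thompson Sampling is the randomized Pólya urn of Durham et al. (1998), which we embed in continuous time following Athreya and Karlin (1968). The proof of Theorem 5 uses probability matching as in Russo and Van Roy (2014), and a geometric growth argument like that of Han (2026, Lemma 1).

## 2 Problem Setup and Background

There are $K\ge2$ Bernoulli arms with means $\mu_i$, and arm 1 is the unique best. Write $\Delta_i=\mu_1-\mu_i$, and let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps. In round $t$ the agent pulls an arm $a_t$, and a reward $r_t\sim\mathrm{Bernoulli}(\mu_{a_t})$ and a delay $l_t$ are generated. The pair $(a_t,r_t)$ is reported at the end of round $t+l_t$. The regret at horizon $T\ge2$ is
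$$R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}.$$
The history $\mathcal H_t$ contains everything generated through round $t$, including unreported rewards.

### 2.1 Thompson Sampling under Delay

A *state* is a pair $\sigma=(s,f)$ of success and failure counts. An arm's *observed state* counts its reported rewards, and its *true state* counts all its rewards. Let $\varphi_\sigma$ and $G_\sigma$ be the density and distribution function of $\mathrm{Beta}(s+1,f+1)$.

In each round, Thompson Sampling draws $\theta_i(t)$ independently from the density of each arm's observed state, and pulls the arm with the largest draw. This is the algorithm analyzed by Wu and Wager.

For $\theta\sim\varphi_{s,f}$ we have $\mathbb P[\theta>x]=\mathbb P[\mathrm{Bin}(s+f+1,x)\le s]$. With $n=s+f\ge1$, Hoeffding's inequality therefore gives, for either sign,
$$\mathbb P[\pm(\theta-s/n)\ge x]\le e^{-2nx^2}.\tag{1}$$
Let $M_t=\max_i\theta_i(t)$ and $\Phi_t(x)=\mathbb P[M_t\le x\mid\mathcal H_{t-1}]$. If arm $i$ has observed state $\sigma$, then for any interval $I$,
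$$\mathbb P[a_t=i,\ M_t\in I\mid\mathcal H_{t-1}]=\int_I\frac{\varphi_\sigma(x)\,\Phi_t(x)}{G_\sigma(x)}\,dx.\tag{2}$$

## 3 Theoretical Results

We consider three alternative assumptions, with $d\ge1$ an integer.

- **Assumption 1 (good news first):** $l_t=d(1-r_t)$.
- **Assumption 2 (bounded delays):** $l_t\le d$ is chosen by any rule, possibly randomized, from $\mathcal H_{t-1}$, $a_t$ and $r_t$.
- **Assumption 3 (bad news first):** $l_t=b_t+r_tz_t$. Given $a_t$, the variables $r_t,b_t,z_t$ are independent of each other and of the past. The base delay $b_t$ and the hold $z_t$ have arbitrary arm-dependent laws on $\{0,1,\dots,\infty\}$.

Throughout, $C$ denotes an absolute constant.

### 3.1 Good-news case

**Theorem 1.** *For every $\varepsilon>0$ there is an integer $B$ such that the following holds for all large $K$. Let $\mu_1=1/B$ and $\mu_2=\dots=\mu_K=1/B^2$. There are $d\in[K,K^B]$ and $T\in[K^{1/2-\varepsilon}d,\,Kd]$ such that, under Assumption 1,*
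$$R_T\ge\Delta T/2.$$

On this instance OPSE has regret $O_\varepsilon(d\log K)$, without knowing the reporting rule.

Informally, an arm that is pulled often enough shows only its new successes for $d$ rounds, and so takes over. Almost nothing is learned about the other arms meanwhile. At all times, chance has left some arm about $\sqrt K$ times as likely to be pulled as a typical one, and such an arm starts the next takeover. A typical arm therefore waits through about $\sqrt K$ takeovers. The main task is to show that the supply of lucky arms is replenished however the takeovers unfold.

*Proof of Theorem 1.* Fix a large integer $B$. All asymptotics are as $K\to\infty$, and "w.h.p." means with probability $1-o(1)$. Set
$$j=\Big\lfloor\frac{\log K}{\log(e^{13}B^2)}\Big\rfloor,\quad w=Bj,\quad F=Bw,\quad\eta=B^{-2},\quad d=\lceil e^w\rceil,\quad T=d\lfloor(B/50)^j\rfloor.$$
If $B$ is large enough in terms of $\varepsilon$, then $d$ and $T$ lie in the stated ranges and $K\le d^{0.01}$. For $\theta\sim\varphi_{s,f}$ and $\kappa\in[1/2,2]$, the binomial Chernoff bound gives
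$$\mathbb P[\theta>x]\le e^{-\kappa w}(e\kappa B)^j\le d^{-\kappa+0.01}\qquad\text{if }s\le j\text{ and }fx\ge\kappa w.\tag{3}$$

**A ladder of states.** The *ladder* consists of the states $(s,F+k)$ with $0\le s\le j$, $k\ge0$ and $(s-1)B<k\le(s+1)B$. Its *base* is $(0,F)$ and its *top* is $(j,F+w)$. The *quota* of a ladder state is
$$Q(s,F+k)=c_s\,\rho^k\,g(s,k),$$
where
$$c_s=(5e^4B^2)^j\frac{s!}{(5F)^s},\qquad\rho=1-4\eta,\qquad g(s,k)=\min\{1,\ k/B-s+1\}.$$
Since $e^{-j}\le s!/j^s\le1$, $\rho^k\ge e^{-j}$ and $g\ge1/B$ on the ladder,
$$e^j\le Q(s,F+k)\le(5e^{-9})^jK\eta^s.\tag{4}$$
Call an arm *clean* if all its rewards have been reported.

**Lemma 2.** *W.h.p., after round $2d$, arm 1 has been pulled at least $d/2$ times, and each ladder state $\tau$ is the state of at least $Q(\tau)$ clean suboptimal arms.*

*Proof.* See Appendix A. ∎

**Pull rates.** Let $I=[1/(2B),2/B]$, and call a pull *regular* if $M_t\in I$. Define
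$$\lambda_t(\sigma)=\int_I\varphi_\sigma(x)\Phi_t(x)\,dx.$$
By (2), an arm in observed state $\sigma=(s,f)$ receives a regular pull with conditional probability at least $\lambda_t(\sigma)$. If $s\le j$ and $f\ge F$, then (3) with $\kappa=1/2$ shows that this probability is at most $(1+o(1))\lambda_t(\sigma)$, and that $\lambda_t(\sigma)\le1/w$.

The density ratios are $\varphi_{s,f}/\varphi_{s-1,f}=x(s+f+1)/s$ and $\varphi_{s,f}/\varphi_{s,f-1}=(1-x)(s+f+1)/f$. For $s\le2j$ and $F\le f\le F+w+B$, bounding them on $I$ gives
$$\frac{w}{2s}\le\frac{\lambda_t(s,f)}{\lambda_t(s-1,f)}\le\frac{3w}{s}\quad(s\ge1),\qquad\quad1-\frac2B\le\frac{\lambda_t(s,f)}{\lambda_t(s,f-1)}\le1.\tag{5}$$
In particular,
$$\lambda_t(\text{top})\ge(B/2)^j(1-2/B)^w\,\lambda_t(\text{base})\ge(B/50)^j\,\lambda_t(\text{base}).\tag{6}$$

**Lists.** For each ladder state $\tau$ we keep a list, of capacity $\lceil Q(\tau)\rceil$, of suboptimal arms with true state $\tau$. After round $2d$ we fill the lists with clean arms as far as possible.

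From then on, a listed arm leaves its list whenever it is pulled. If it was clean, the pull was regular, and its new true state $\tau$ is in the ladder, we call the pull an *offer* to $\tau$. The arm then joins the list of $\tau$ if there is room. Thus a listed arm has at most one unreported failure, and has at least $F$ reported ones.

**The good event.** For events $E_t\in\mathcal H_t$ with $p_t=\mathbb P[E_t\mid\mathcal H_{t-1}]$, consider the following inequality over a fixed interval of rounds:
$$\Big|\sum_t1_{E_t}-\sum_tp_t\Big|\le\frac1w\sum_tp_t+w^3.\tag{7}$$
It fails with probability at most $2e^{-w^2}$, because $\exp(\pm(1_{E_t}-p_t)/w-p_t/w^2)$ has conditional mean at most one. Let $\mathcal G$ be the event that:

1. The conclusion of Lemma 2 holds.
2. For every $i$ and $m\ge\sqrt d$, the first $m$ rewards of arm $i$ have average within $\mu_i/w$ of $\mu_i$.
3. Every pull of a listed arm through round $T$ is regular.
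4. Inequality (7) holds on all subintervals of $[1,2T]$, for each of the $d^{O(1)}$ sequences of events used below.

Item 2 holds w.h.p. by Hoeffding's inequality, and item 4 by a union bound. Items 1 and 2, together with (1), give $\theta_1(t)\ge1/(2B)$ for all $2d<t\le T$ w.h.p. By (3), the probability that any listed arm draws above $2/B$ by round $T$ is at most $KTd^{-1.99}=o(1)$. This gives item 3, so $\mathcal G$ holds w.h.p.

The next lemma shows that a well-populated state cannot be sampled much in $d$ rounds, because one of its arms would take over first.

**Lemma 3.** *On $\mathcal G$, suppose that the list of $\sigma$ contains at least $Q(\sigma)/2$ clean arms after a round $u\in[2d,T]$. Then*
$$\sum_{t=u+1}^{u+d}\lambda_t(\sigma)\le w^{-1/2}.$$

*Proof.* Write $\sigma=(s,f)$. Follow these $n\ge e^j/2$ arms through the window $u+1,\dots,u+d$, whether or not they remain listed. Their observed failure counts stay equal to $f$. Cut the window greedily into stages on each of which $\sum_t\lambda_t(\sigma)\in[1/w,2/w]$, leaving a remainder with sum below $1/w$. Put $i_0=\lceil5\log_2w\rceil$, so that $i_0\le j$.

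We claim that after $i\le i_0$ stages, at least $nw^{-2i}$ of the arms have gained $i$ or more successes. Suppose this holds for some $i<i_0$ and fails for $i+1$. Then throughout stage $i+1$, at least $nw^{-2i}/2$ arms have gained exactly $i$. By (5), each gains another with probability at least $\eta\lambda_t(\sigma)$ in round $t$. By (7), the number that do so is at least
$$\eta nw^{-2i-1}/4-w^3\ge nw^{-2i-2},$$
since $n$ is exponential in $w$ while $w^{2i_0}=e^{O(\log^2w)}$. This contradiction proves the claim.

After $i_0$ stages, some arm has therefore gained $i_0$ successes. Further successes stochastically increase its draw, and $\Phi_t$ is increasing. So (2) and (5) show that its pull probability remains at least $\lambda_t(s+i_0,f)\ge w^5\lambda_t(\sigma)$. In the next stage it gains at least $\eta w^4/2-w^3\ge w^3$ successes.

Since $f\le2Bw$, (1) then gives $\lambda_t(\sigma)\le\Phi_t(2/B)\le d^{-2}$ for the rest of the window. Whether or not all these stages are completed, the sum is at most $2(i_0+1)/w+1/d\le w^{-1/2}$. ∎

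**Lemma 4.** *On $\mathcal G$, after every round $t\in[2d,T]$, the list of every ladder state $\tau$ contains at least $(1-\eta)Q(\tau)$ clean arms.*

*Proof.* The claim holds at $t=2d$. Assume that it holds through round $t-1$. We show that after round $t$, each list has $o(Q(\tau))$ members that are not clean and $o(Q(\tau))$ vacancies.

*Members that are not clean.* Such a member of the list of $\tau=(s,f)$ came from the list of $\tau'=(s,f-1)$ in the last $d$ rounds. Apply Lemma 3 to $\tau'$ with $u=\max\{2d,t-d\}$. Since $Q(\tau')\le2Q(\tau)$, (7) bounds the number of these offers by $CQ(\tau)w^{-1/2}+w^3=o(Q(\tau))$.

*Vacancies at the base.* Apply Lemma 3 to the top at each $u=2d,3d,\dots$ below $t$. With (6), this gives
$$\sum_{2d<v\le t}\lambda_v(\text{base})\le\frac Td\Big(\frac{50}B\Big)^jw^{-1/2}\le w^{-1/2}.\tag{8}$$
By (7), only $o(Q(\text{base}))$ arms have left this list.

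*Vacancies elsewhere.* Let $\tau=(s,f)$ with $f=F+k$ and $k\ge1$. For $2d<v\le t$ put $\Lambda_v=\lambda_v(s,f-1)$. By (5), the probability of a regular departure from the list in round $v$ is at most $(1+o(1))Q(\tau)\Lambda_v$.

The probability of an offer through a failure at $(s,f-1)$ is at least
$$(1-\eta)^2c_s\rho^{k-1}g(s,k-1)\Lambda_v\ge(1+\eta)c_s\rho^kg(s,k-1)\Lambda_v.$$
This also holds when $(s,f-1)$ is outside the ladder, since then $g(s,k-1)=0$.

If $g(s,k)\ne g(s,k-1)$, then their difference is $1/B$, and $(s-1,f)$ is a ladder state with $g(s-1,k)=1$. By (5), $\lambda_v(s-1,f)\ge s\Lambda_v/(4w)$. In this case an offer through a success has probability at least
$$(1-\eta)c_{s-1}\rho^k\,\eta\,\frac{s\Lambda_v}{4w}=\frac54(1-\eta)\frac{c_s\rho^k\Lambda_v}B\ge(1+\eta)\frac{c_s\rho^k\Lambda_v}B.$$
In all cases, the total probability of an offer is at least $(1+\eta)Q(\tau)\Lambda_v$.

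By (7), departures thus exceed offers by at most $2w^3$ on every subinterval of $(2d,t]$. The list started full, and accepts every offer while it is not full. It therefore has at most $2w^3+1$ vacancies. ∎

**Conclusion.** Let $y=1/B+1/B^2$. Since $\Phi_t$ is increasing and $-\log(1-y)\le1/B+3/B^2$,
$$\lambda_t(\text{base})\ge\Phi_t(y)\big[(1-y)^{F+1}-(1-2/B)^{F+1}\big]\ge\Phi_t(y)\,e^{-4j}/d.$$
On $\mathcal G$, (8) gives $\sum_{2d<t\le T}\Phi_t(y)\le de^{4j}$, which is $o(T)$ for $B>50e^4$. By (7), only $o(T)$ rounds have $M_t\le y$.

At most $d$ rewards are unreported at any time. By item 2 of $\mathcal G$, once arm 1 has been pulled $4Bd$ times its observed average is at most $1/B+1/(2B^2)$. By (1), w.h.p. all its later draws through round $T$ are at most $y$, so it is then pulled only when $M_t\le y$. Hence arm 1 is pulled $o(T)$ times w.h.p., and $R_T\ge(1-o(1))\Delta T$. ∎

### 3.2 General case

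No bounded reporting rule can produce a larger exponent than Assumption 1.

**Theorem 5.** *Under Assumption 2, with $N=\lceil100\Delta^{-2}\log T\rceil$,*
$$R_T\le KN+CN^5\sqrt K\,d.$$

*Proof.* See Appendix C. ∎

The square root comes from a birthday-type estimate. A takeover requires two pulls of one arm within $d$ rounds. Up to powers of $N$, after setting aside $J$ exceptional blocks of $d$ rounds, we expect only $K/J$ takeovers to start. Taking $J\approx\sqrt K$ balances the two counts.

### 3.3 Bad-news case

**Theorem 6.** *Under Assumption 3, let $d_i(q)$ be the $q$-quantile of the base delay of arm $i$, and let $h$ be the mean hold of arm 1. For all $q_1,\dots,q_K\in(0,1]$,*
$$R_T\le C\sum_{i\ne1}\Big(\frac{\log T}{q_i\Delta_i}+\Delta_id_i(q_i)\Big)+C\Big(\frac1{q_1\Delta^2}+\Delta_{\max}d_1(q_1)+h\log T\Big).$$

*Proof.* See Appendix D. ∎

Without holds, Assumption 3 is the model of Wu and Wager, and this is a quantile bound of their type. Holding back successes adds a single term, which involves neither $K$ nor the holds of the suboptimal arms.

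**Corollary 7.** *(a) The smallest $\alpha$ for which a bound $R_T\le(\Delta^{-1}\log(eT))^{O(1)}(K+K^\alpha d)$ holds throughout Assumption 2 is $\alpha=1/2$.*

*(b) For the means, $d$ and $T$ of Theorem 1, the regret is $\Omega_\varepsilon(K^{1/2-\varepsilon}d)$ if $l_t=d(1-r_t)$, and $O_\varepsilon(d\log K)$ if $l_t=dr_t$.*

*Proof.* In Theorem 1, $\Delta$ is constant, $d\ge K$ and $\log T=O_\varepsilon(\log K)$. Combine it with Theorem 5 for (a), and with Theorem 6 at $b_t=0$, $z_t=d$, $q_i=1$ for (b). ∎

## 4 Discussion

Thompson Sampling can pay nearly $\sqrt K$ times more for late failures than for late successes. At fixed gaps, its worst-case cost under reward-dependent delays lies between the $d\log K$ of OPSE and the $Kd$ that UCB can pay even under a constant delay.

These results identify the exponent of $K$, but not the exact rate. The constants in Theorem 1 are large, so it does not tell us how many arms are needed for the effect to appear in practice. We have not optimized the power of $N$ in Theorem 5. We also do not know the right dependence on $K$ when the gaps shrink polynomially in $K$.

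## A Proof of Lemma 2

**Rounds $1$ to $d$.** No failure is visible in these rounds. A $\mathrm{Beta}(S+1,1)$ variable is the maximum of $S+1$ independent uniforms, so an arm with $S$ successes is pulled with probability proportional to $S+1$.

We may therefore generate the first $d$ pulls from independent continuous-time processes, in which arm $i$ is pulled at rate $1+S_i$. Then $1+S_i$ is a Yule process, and at time $v$ it is geometric with mean $e^{\mu_iv}$. The expected number of pulls of arm $i$ by time $v$ is at most $e^{\mu_iv}/\mu_i$. Let $U$ be the time of the $d$-th pull overall. The following hold w.h.p.

- By Markov's inequality, the suboptimal arms receive at most $d^{0.1}$ pulls in total by time $2F$.
- We have $|U-F|\le\sqrt w$. Indeed, the expected number of pulls by time $F-\sqrt w$ is $o(d)$, while $1+S_1$ at time $F+\sqrt w$ is geometric with mean $e^{w+\sqrt w/B}\gg d$.
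- At most $d^{0.4}$ pulls occur by time $0.3F$, and at most $d^{0.9}$ by time $0.85F$.
- By these two times, every arm has at least $0.2F+j$ and $0.8F+j$ pulls, respectively. Every rate is at least one, so Poisson tails bound the failure probability by $2Ke^{-cF}=o(1)$, with $c>0$ absolute.

Fix an integer $u$ with $|u-F|\le\sqrt w+1$, and a ladder state $(s,F+k)$. Consider the event that a given suboptimal arm has exactly $n=F+k$ pulls in $[0,u-1]$, all failures, then exactly $s$ pulls in $(u-1,u]$, all successes, and no pull in $(u,u+1]$.

By Stirling's formula, a Poisson variable with mean $m=u-1$ equals $n$ with probability at least $e^{-(n-m)^2/m}/(e\sqrt n)$. This is at least $e^{-2j}$, since $|n-m|\le(1+o(1))w$. Also $(1-\eta)^n\ge e^{-2j}$. The last two requirements have conditional probabilities at least $\eta^se^{-(s+1)}$ and $e^{-(s+1)}$. So the event has probability at least $e^{-7j}\eta^s$.

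The arms are independent, and $5e^{-9}<e^{-7}$. By (4) and a Chernoff bound, w.h.p. at least $Q(s,F+k)$ arms follow this pattern, simultaneously for all $u$ and all ladder states. Taking $u=\lfloor U\rfloor$ shows that the true states after round $d$ meet every quota.

**Rounds $d+1$ to $2d$.** Call a suboptimal arm a *candidate* if its true state after round $d$ is in the ladder. It suffices to show that w.h.p. no candidate is pulled in these rounds, since all candidates are then clean after round $2d$.

We use the events above and item 2 of $\mathcal G$, which does not rely on this lemma. In round $d+1+v$, the visible failures are those from the first $v$ rounds, and arm 1 has at least $d/(2B)$ successes.

- Suppose $v\le d^{0.4}$. A candidate's draw is stochastically below $\mathrm{Beta}(j+1,1)$. It beats arm 1 with probability at most $(j+1)\mathbb E[1-\theta_1]\le2B(j+1)(v+1)/d$.
- Suppose $d^{0.4}<v\le d^{0.9}$. By (1), $\theta_1>1/2$ except with probability $d^{-2}$. A candidate has at least $0.2F$ visible failures. By (3), its draw exceeds $1/2$ with probability at most $d^{-1.99}$.
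- Suppose $d^{0.9}<v<d$. If the suboptimal arms have had at most $d/10$ pulls so far, then arm 1 has had at least $1.9v$, and its observed average is at least $1.7/B$. Otherwise, some suboptimal arm has at least $d^{0.8}$ successes and at most $d^{0.1}$ visible failures. In both cases, the largest draw exceeds $1.5/B$ except with probability $d^{-2}$. A candidate has at least $0.8F$ visible failures. By (3), its draw exceeds $1.5/B$ with probability at most $d^{-1.19}$.

Summing over $v$ and over at most $K\le d^{0.01}$ candidates gives $o(1)$. ∎

## B A Lemma on the Optimal Arm

**Lemma 8.** *Let $S_k$ be the partial sums of i.i.d. $\mathrm{Bernoulli}(\mu)$ variables, and let $0<\gamma<\mu$. Put $p_k=1-G_{S_k,k-S_k}(\mu-\gamma)$.*

*(a) There is a nonnegative supermartingale $Z_k$ with $Z_0\le3/\gamma$ and $(1-p_k)/p_k\le e^{-4\gamma^2k/9}Z_k$.*

*(b) For every $n\ge0$, $\mathbb E\sup_{k\ge n}(1-p_k)\le2e^{-n\gamma^2/2}$.*

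*Proof.* (a) Let $W_k$ be the posterior mass of $[0,\mu-\gamma]$ divided by that of $[\mu-2\gamma/3,\mu-\gamma/3]$. Then $W_k\ge(1-p_k)/p_k$ and $W_0\le3/\gamma$. Let $a$ and $b$ be the posterior means conditional on these two intervals. Given the first $k$ observations, the mean of $W_{k+1}/W_k$ is
$$\mu\frac ab+(1-\mu)\frac{1-a}{1-b}=1-\frac{(b-a)(\mu-b)}{b(1-b)}\le1-\frac{4\gamma^2}9.$$
Take $Z_k=e^{4\gamma^2k/9}W_k$.

(b) Apply Ville's inequality to the supermartingale $\exp(2\gamma(k\mu-S_k)-k\gamma^2/2)$. Except with probability $e^{-n\gamma^2/2}$, we have $S_k/k>\mu-\gamma/2$ for all $k\ge n$. On that event, (1) gives $1-p_k\le e^{-n\gamma^2/2}$. ∎

## C Proof of Theorem 5

We may assume $T\ge KN$. Divide the rounds into blocks of length $d$. We use the following terms.

- An arm's *recent* pulls at round $t$ are those in rounds $t-d,\dots,t-1$. The arm is *rested* if there are none, in which case its true and observed states agree.
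- A round is *low* if $M_t\le\mu_1-\Delta/2$.
- For $1\le m\le N$, an arm's $(m+1)$-st pull is a *repeat* if it comes within $d$ rounds of its $m$-th pull, and the arm was rested at its $m$-th pull.

Let $\mathcal E$ be the event that $|\theta_i(t)-\mu_i|<\Delta/2$ whenever $t\le T$ and arm $i$ has $m\ge N$ earlier pulls, at most $\Delta m/8$ of them recent. Omitting that many rewards changes an average by at most $\Delta/8$. Apply Hoeffding's inequality with deviation $\Delta/8$ to the first $m$ rewards, and (1) with deviation $\Delta/4$. A union bound gives $\mathbb P[\mathcal E^c]\le4/T$.

**Reduction to low rounds and repeats.** We claim that on $\mathcal E$, each pull of a suboptimal arm after its $N$-th comes at most $2Nd$ rounds after a low round or a repeat.

Consider such a pull, with $m\ge N$ earlier pulls of the arm. Unless the round is low, more than $\Delta m/8$ of them are recent. Step back to the earliest recent one, which multiplies $m$ by less than $1-\Delta/8$. Within $N$ such steps we reach either a low round or one of the arm's first $N$ pulls.

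In the second case, step back one pull at a time until the arm is rested. This takes at most $N$ more steps, and the arm's next pull is then a repeat. Every step spans at most $d$ rounds, which proves the claim.

Let $X$ be the number of blocks that contain a low round or a repeat. We have shown that
$$R_T\le KN+(2N+1)d\,\mathbb E[X1_{\mathcal E}]+4.\tag{9}$$

**Low rounds.** Use Lemma 8 for arm 1 with $\gamma=\Delta/2$. Suppose arm 1 is rested and has $m$ earlier pulls. By independence of the draws,
$$\mathbb P[t\text{ is low}\mid\mathcal H_{t-1}]\le\frac{1-p_m}{p_m}\,\mathbb P[a_t=1\mid\mathcal H_{t-1}].$$
The expected number of such low rounds is at most $\sum_m\mathbb E[(1-p_m)/p_m]\le C/\Delta^3\le CN^2$.

Now suppose a round is low and arm 1 is not rested. On $\mathcal E$, at least $(m+1)/N$ of its $m$ earlier pulls are recent, whether $m<N$ or $m\ge N$. So $\log(1+m)$ has grown by at least $1/N$ within this block and the preceding one. This can happen for at most $2N\log(1+T)\le N^2$ blocks.

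**Exceptional blocks.** In this appendix put $\lambda_t(\sigma)=\int_0^1\varphi_\sigma\Phi_t$. This is the probability that an extra draw from $\varphi_\sigma$ would beat all the arms. If arm $i$ has observed state $\sigma$, symmetry between its draw and the extra one gives
$$\lambda_t(\sigma)\le\mathbb P[a_t=i\mid\mathcal H_{t-1}]\le2\lambda_t(\sigma).\tag{10}$$
The *$\sigma$-weight* of a block is the sum of $\lambda_t(\sigma)$ over its rounds. Let $J=\lceil N\sqrt K\rceil$. A block is *exceptional* if, for some $\sigma=(s,f)$ with $s+f<N$, its $\sigma$-weight exceeds $1/J$ and fewer than $J+2N$ earlier blocks have at least half that $\sigma$-weight.

Each state accounts for at most $J+2N$ exceptional blocks in each dyadic range of weights. There are at most $N^2$ states, and $O(\log T)$ ranges between $1/J$ and $T$. So at most $CN^4\sqrt K$ blocks are exceptional.

**Repeats in other blocks.** Fix an arm $i$ and $m\le N$. Let $\tau$ be the round of its $m$-th pull, and let $\sigma$ be its true state just before that pull. Define
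$$A=\sum_{t\le\tau:\ i\text{ rested at }t}\lambda_t(\sigma).$$
We first show that
$$\mathbb E[A1_{\tau\le T}]\le m^2.\tag{11}$$
Let $\mathbb P'$ be the law of the process when $\mu_i$ is replaced by a uniform random variable $\vartheta$. The other arms, the algorithm and the delay rule are unchanged. Under $\mathbb P'$, given the history up to the choice of an action, $\vartheta$ has the Beta density of arm $i$'s true state. Hence
$$\mathbb E'[A1_{\tau\le T}]\le\sum_{t\le T}\mathbb E'\big[1\{t\le\tau,\ i\text{ rested at }t\}\,\Phi_t(\vartheta)\big]\le\sum_{t\le T}\mathbb P'[t\le\tau,\ a_t=i]\le m.$$
The first step conditions on the history up to the choice of $a_\tau$. The second conditions on $\mathcal H_{t-1}$ and uses (10). On the history up to the choice of $a_\tau$, the likelihood ratio of $\mathbb P$ to $\mathbb P'$ is $\varphi_\sigma(\mu_i)\le m$. This proves (11).

Suppose the arm is rested at $\tau\le T$. If its next pull is a repeat, that pull lies in the block of $\tau$ or the next block. At most $2N$ blocks contain, or directly follow a block containing, one of its first $m$ pulls. The arm is rested throughout every other block before $\tau$.

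Consider one of the two possible blocks, and suppose it is not exceptional. Either its $\sigma$-weight is at most $1/J$, or at least $J$ blocks each contribute half that weight or more to $A$. In both cases, its $\sigma$-weight is at most
$$\beta=(1+2A)/J.$$
Until the arm's next pull, its observed state is $\sigma$ with at most one more report. The corresponding density is at most $(N+1)\varphi_\sigma$. By (10), the pull probability is at most $2(N+1)\lambda_t(\sigma)$.

In each of the two blocks, keep only those rounds $t>\tau$ at which the block's $\sigma$-weight accumulated through $t$ is at most $\beta$. This condition is $\mathcal H_{t-1}$-measurable, and it holds throughout a block that is not exceptional. Given the history at $\tau$, the probability that the next pull is a repeat outside the exceptional blocks is therefore at most $4(N+1)\beta$.

Summing over $i$ and $m$ and using (11), the expected number of such repeats is at most
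$$4KN(N+1)(1+2N^2)/J\le CN^3\sqrt K.$$
Altogether $\mathbb E[X1_{\mathcal E}]\le CN^4\sqrt K$, and (9) completes the proof. ∎

## D Proof of Theorem 6

Say that the pull in round $t$ *matures* at the end of round $t+b_t$. Its reward and hold have no effect before then, so we may draw them at that moment. Each arm's rewards, taken in order of maturity, are then i.i.d. All conditioning below is on the history in this construction. Call a pull of arm $i$ *fast* if $b_t\le d_i(q_i)$, which has probability at least $q_i$.

Suppose that before round $t$, arm 1 has $k_t$ matured pulls. Let $S$ of them be successes, of which $H$ are still held. Take independent Gamma variables $\Gamma_1,\Gamma_2,\Gamma_3$ with shapes $S-H+1$, $H$ and $k_t-S+1$, where shape zero means the constant zero. Set
$$\theta_1(t)=\frac{\Gamma_1}{\Gamma_1+\Gamma_3},\qquad\tilde\theta_t=\frac{\Gamma_1+\Gamma_2}{\Gamma_1+\Gamma_2+\Gamma_3},\qquad\xi_t=\frac{\Gamma_2}{\Gamma_1+\Gamma_2}.$$
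Then $\theta_1(t)$ has the correct law, and $\tilde\theta_t$ is a draw from the posterior based on all matured rewards. Conditionally on the past, $\xi_t$ is independent of $\tilde\theta_t$ and has mean $H/(S+1)$. Moreover,
$$\theta_1(t)\ge\tilde\theta_t(1-\xi_t)\ge\tilde\theta_t-\xi_t.$$
We split the pulls of each arm $i\ne1$ into three types.

**Pulls with $\theta_i(t)>\mu_i+\Delta_i/2$.** Let $N_i=\lceil24\Delta_i^{-2}\log T\rceil$. In expectation, it takes at most $N_i/q_i$ pulls to make $N_i$ fast ones, and these mature within $d_i(q_i)$ further rounds. Holding successes stochastically lowers the arm's draw. So Hoeffding's inequality and (1), each with deviation $\Delta_i/4$, bound the expected number of later pulls of this type by one. The regret from this type is at most $\Delta_i(N_i/q_i+d_i(q_i)+1)$.

**Pulls with $\xi_t>\Delta_i/8$.** Over all arms together, these cost at most $8\,\mathbb E\sum_t\xi_t$. The $n$-th matured success of arm 1 contributes at most $1/(n+1)$ to $H/(S+1)$ in each round that it is held. Hence
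$$\mathbb E\sum_{t\le T}\xi_t\le\sum_{n=1}^T\frac h{n+1}\le h\log(T+1).$$

**The remaining pulls.** Group the arms by the power of two $\gamma$ with $4\gamma<\Delta_i\le8\gamma$. Fix a nonempty group and define
$$O_t=\Big\{\max_{i\ne1}\theta_i(t)\le\mu_1-2\gamma,\ \ \xi_t\le\gamma\Big\},\qquad E_t=O_t\cap\{\tilde\theta_t\le\mu_1-\gamma\}.$$
A remaining pull from this group implies $E_t$, whereas arm 1 is pulled on $O_t\setminus E_t$. The event $O_t$ is conditionally independent of $\tilde\theta_t$. With $p_k$ as in Lemma 8, it follows that
$$\mathbb P[E_t\mid\text{past}]\le\min\Big\{1-p_{k_t},\ \ \frac{1-p_{k_t}}{q_1p_{k_t}}\,\mathbb P[\text{round }t\text{ is a fast pull of arm 1}\mid\text{past}]\Big\}.\tag{12}$$
Let $L=\lceil\gamma^{-2}\rceil$, and let stage $n\ge0$ consist of the rounds with $nL\le k_t<(n+1)L$.

Up to and including the $L$-th fast pull of arm 1 in the stage, use the second bound in (12). The process $Z_{k_t}$ is a supermartingale, because the number of pulls maturing in a round is fixed before their rewards are drawn. Optional stopping at each of these fast pulls bounds the expected number of events $E_t$ in this part of the stage by $3Le^{-4n/9}/(q_1\gamma)$.

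After its $L$-th fast pull, the stage lasts at most $d_1(q_1)$ more rounds. By the first bound in (12) and Lemma 8(b), these rounds contribute at most $2d_1(q_1)e^{-n/2}$.

Summing over $n$ gives $\mathbb E\sum_t1_{E_t}\le C/(q_1\gamma^3)+Cd_1(q_1)$. Each remaining pull from the group costs at most $8\gamma$. Summing over the powers of two in $[\Delta/8,\Delta_{\max}/4)$ gives $C/(q_1\Delta^2)+C\Delta_{\max}d_1(q_1)$. Adding the three types proves the theorem. ∎
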